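# Condition Estimation, the Barrier Method and the Square Root of the Barrier Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite-dimensional system $Ax=b$, $x\in C$, with Euclidean norms and positive distance to infeasibility, where the cone $C$ has a self-concordant barrier with parameter $\nu$. Renegar showed that the Newton equations at an analytic center determine the condition number of the system within a factor $O(\nu)$. We show that $O(\nu)$ further Newton steps and eigenvalue estimates, in exact arithmetic, reduce the factor to $O(\sqrt\nu)$, independently of the dimensions. The method also estimates operator norms between spaces described by barriers within $O(\sqrt{\nu_1\nu_2})$, and the range of any quadratic function on a bounded convex set with a barrier within $O(\nu)$. In high dimension, all three factors are optimal up to constants for algorithms making polynomially many calls to a barrier oracle. For the semidefinite cone, estimating the condition number within $\nu^{1/2-\epsilon}$ is NP-hard.

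## 1 Introduction

### 1.1

We determine how accurately a self-concordant barrier allows one to estimate the condition number of the constraints

$$Ax=b,\qquad x\in C. \tag{1}$$

Our starting point is Renegar's paper [13], which compares this number with the conditioning of the equations solved by the barrier method. The comparison loses a factor proportional to the barrier parameter. We show that the best factor obtainable from a general barrier is the square root of that parameter.

The basic algorithm and its analysis occupy §§2–3. Arbitrary norms and nonconvex quadratic programming are treated in §4, and lower bounds in §§5–6.

### 1.2

All spaces are finite-dimensional, and norms are Euclidean unless stated otherwise. Let $A:X\to Y$ be linear, let $m:=\dim Y$, and let $C\subseteq X$ be a closed convex cone with nonempty interior $C^\circ$. Put $\|(A,b)\|:=\max\{\|A\|,\|b\|\}$ and

$$\rho(A,b):=\inf\{\|(\Delta A,\Delta b)\|;\ (A+\Delta A)x=b+\Delta b,\ x\in C\text{ is inconsistent}\}.$$

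The condition number is $\operatorname{relcond}(A,b):=\|(A,b)\|/\rho(A,b)$. Its numerator is found by linear algebra, so the difficulty lies in $\rho$. To *estimate a quantity within a factor* $\gamma$ is to produce $t$ such that the quantity lies in $[t,\gamma t]$.

Assume that $C^\circ$ is the domain of a $\nu$-barrier $\phi$, meaning a self-concordant barrier with parameter $\nu\ge1$ in the sense of [10]. In the notation of [13], $\nu$ has the order of $K^2+1$. Following that paper, define

$$D:=\{(x,s);\ x\in C^\circ,\ \|x\|<1,\ 0<s<1\},\qquad \hat A(x,s):=Ax-sb,$$

$$f(x,s):=\phi(x)-\ln(1-\|x\|^2)-\ln s-\ln(1-s).$$

Then $f$ is a $(\nu+3)$-barrier for $D$. The matrix of the Newton equations at $w\in D$ is

$$N_w:=\hat A f''(w)^{-1}\hat A^T.$$

When $\rho(A,b)>0$, let $z$ minimize $f$ subject to $\hat Aw=0$. A *starting point* is a point $w$ with $\hat Aw=0$ and $f(w)\le f(z)+1$. Given the analytic center of $\{x\in C^\circ;\ \|x\|<1\}$, the barrier method finds one in $O(\sqrt\nu\log(\nu+1+\operatorname{relcond}(A,b)))$ iterations [13, §1.12].

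### 1.3

Theorems 1.4 and 1.5 of [13] give

$$\Omega(1)\,\lambda_{\min}(N_z)^{1/2}\le\rho(A,b)\le O(\nu)\,\lambda_{\min}(N_z)^{1/2}. \tag{2}$$

Neither side of (2) can be improved. Take the equation $x_1-x_2=0$ and the barrier

$$-\ln x_1-\ln x_2-a\ln(x_3-x_1-x_2),\qquad 1\le a\le\nu-2.$$

The distance $\rho$ is a positive constant independent of $a$, and the case $a=1$ attains the left side. Stationarity at $z$ gives $x_1=x_2\le1/a$, hence $N_z\le2/a^2$. So $a=\nu-2$ attains the right side.

The other general estimates known to us depend on the dimension. Freund and Vera [4] obtain a constant factor for suitably chosen norms, which gives $O(\sqrt m)$ when $Y$ is Euclidean; see also Peña [11]. They also observe that the problem is co-NP-complete for another choice of norms. For convex bodies given by an oracle, Brieden et al. [3] show that the best polynomial-time factor for the inradius and diameter has order $\sqrt{m/\log m}$.

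A square-root bound is known for one special problem, that of fitting an ellipsoid inside the solution set of a linear matrix inequality [1]. The set relevant to (1) is instead a linear image of a set defined by an arbitrary cone.

### 1.4

Our upper bounds count Newton steps and eigenvalue estimates in exact arithmetic. An *eigenvalue estimate* for matrices $H\succeq0$, $H'\succ0$ is a number $\theta$ and a vector $v\neq0$ with

$$H\preceq\theta H',\qquad \langle v,Hv\rangle\ge\tfrac12\theta\langle v,H'v\rangle.$$

All constants in the upper bounds are universal.

**Theorem 1.1** *Assume $\rho(A,b)>0$ and that a starting point is given. A deterministic algorithm using $O(\nu)$ Newton steps and eigenvalue estimates computes $\hat\rho$ with*

$$\hat\rho\le\rho(A,b)\le26\sqrt{\nu+4}\;\hat\rho .$$

**Proof:** See §3. □

The idea is to leave the analytic center. Let $F$ be an even $\nu$-barrier for a symmetric set of inradius $r$. On the ball of radius $r/2$, it varies by less than $\nu$. Hence $F(y)-4\nu\|y\|^2/r^2$ has an interior maximum on that ball. At the maximum, $F''\preceq8\nu r^{-2}I$, so the Dikin ellipsoid there contains a ball of radius $r/\sqrt{8\nu}$. The algorithm finds a comparably good point by moving in directions of large curvature.

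### 1.5

Renegar's theory of condition numbers allows arbitrary norms [12], and so does our method. We say that a norm is *presented with parameter* $\nu$ if its open unit ball, or that of its dual, is given as

$$M(\mathcal D)\cap-M(\mathcal D).$$

Here $\mathcal D$ is a bounded open convex set with a $\nu$-barrier, and $M$ is a surjective linear map with $0\in M(\mathcal D)$. The presentation includes a starting point, defined as in §1.2 with $M$ in place of $\hat A$. A Euclidean norm has parameter 1.

**Theorem 1.2** *Let $U\ne0$ be a linear map between normed spaces whose norms are presented with parameters $\nu_1$ and $\nu_2$. Put $\bar\nu:=\nu_1+\nu_2$. A deterministic algorithm using $O(\bar\nu\log^2\bar\nu)$ Newton steps and eigenvalue estimates computes a number $t$ and a vector $h\ne0$ with*

$$t\le\frac{\|Uh\|}{\|h\|}\le\|U\|\le O(\sqrt{\nu_1\nu_2})\,t .$$

**Corollary 1.3** *Let $X$ and $Y$ carry arbitrary norms. Assume that the unit ball of $X$ has a $\nu_X$-barrier, used in $f$ in place of $-\ln(1-\|x\|^2)$, and that the norm of $Y$ is presented with parameter $\nu_Y$. If $\rho(A,b)>0$ and a starting point is given, the algorithm estimates $\rho(A,b)$ within a factor $O(\sqrt{(\nu+\nu_X)\nu_Y})$.*

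**Corollary 1.4** *Let $P$ be a bounded open convex set with a $\nu$-barrier. Assume a point is known at which the barrier is within $1/2$ of its minimum. For any quadratic function $q$, possibly indefinite, $O(\nu\log^2(\nu+1))$ Newton steps and eigenvalue estimates produce $p,p'\in P$ with*

$$q(p)-q(p')\ge\frac{\sup_Pq-\inf_Pq}{O(\nu)} .$$

**Proofs:** See §4. □

Thus $p'$ is a $(1-\Omega(1/\nu))$-approximate minimizer in the range-relative sense. The Dikin-ellipsoid argument of Vavasis [15] and Fu, Luo and Ye [5] gives $1-\Omega(1/\nu^2)$ for a general barrier. Better guarantees are known for particular kinds of constraints.

### 1.6

A *barrier oracle* reports whether a point lies in the domain of the barrier. If it does, the oracle returns the value and all derivatives there.

**Theorem 1.5** *There are universal constants $c,\nu_0>0$ such that the following holds for all $m$ and all $\nu,\nu_1,\nu_2\ge\nu_0$. Suppose that a randomized algorithm accesses the cone, set or norms only through barrier oracles, and performs one of these tasks with probability at least $2/3$ on every instance:*

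*(a) estimating $\operatorname{relcond}(A,b)$ within $c\sqrt\nu$, for $m$ equations and a cone with a $\nu$-barrier;*

*(b) estimating the range of a quadratic function within $c\nu$, on a bounded convex set in $\mathbb R^m$ with a $\nu$-barrier;*

*(c) estimating an operator norm on $\mathbb R^m$ within $c\sqrt{\nu_1\nu_2}$, for norms presented with parameters $\nu_1,\nu_2\le\nu$.*

*Then it makes at least $\frac16e^{m/\nu}$ oracle calls in the worst case, even if the analytic centers are supplied.*

**Proof:** See §5. □

The number of calls is superpolynomial in $m$ whenever $\nu=o(m/\log m)$. The exponents in (a) and (b) also cannot be lowered for explicitly given semidefinite constraints, unless P = NP. Recall that the cone of positive semidefinite matrices of order $n$ has an $n$-barrier.

**Theorem 1.6** *For every fixed $\epsilon>0$, the following problems with rational data are NP-hard:*

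*(a) estimating $\operatorname{relcond}(A,b)<\infty$ within $n^{1/2-\epsilon}$, where $C$ is the semidefinite cone of order $n$ with the Frobenius norm;*

*(b) estimating the range of $\|y\|^2$ within $n^{1-\epsilon}$, on a convex body defined by a linear matrix inequality of order $n$.*

**Proof:** See §6. □

We do not claim that the square root is optimal for every individual cone.

### 1.7

Several ideas come from elsewhere. Touching a function by a paraboloid is the classical maximum principle. The product in Theorem 1.2 parallels Kwapień's factorization theorem [8], with $\sqrt{\nu_1}$ and $\sqrt{\nu_2}$ in the roles of the type and cotype constants. Hiding a random direction is a standard device for oracle lower bounds; cf. [3].

The reduction in §6 combines Schulman's tree codes [14] with the tree hashing of Wegman and Carter [16]. It rounds by consecutive projections, as in the study of entangled games [7]. Earlier reductions that use codes and tensor products in place of the PCP theorem include [2], and a related rank problem is studied in [6].

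## 2 Gauges

### 2.1

We use the following standard facts from [10] and [9, Chapter 5]. Let $g$ be self-concordant with positive definite Hessian, and write $\|v\|_w:=\langle v,g''(w)v\rangle^{1/2}$.

**(S1)** Let $\delta:=\|v\|_w$ and $R:=g(w+v)-g(w)-\langle g'(w),v\rangle$. Whenever $w+v$ is in the domain, $R\ge\delta^2/(2+2\delta)$. If $\delta<1$, then $w+v$ is in the domain and
$$(1-\delta)^2g''(w)\preceq g''(w+v)\preceq(1-\delta)^{-2}g''(w).$$
If $\delta\le1/2$, then $R\le\delta^2$.

**(S2)** If $g$ is a $\nu$-barrier and $w'$ lies in the closure of its domain, then $g((w+w')/2)\le g(w)+\nu\ln2$. A barrier is nonincreasing along recession directions of its domain.

**(S3)** Suppose $g$ has a minimizer and $M$ is surjective. The *partial minimum* $G(y):=\min\{g(w);\ Mw=y\}$ is self-concordant, and is a $\nu$-barrier if $g$ is. Its conjugate $G^*(u)=\max_w\{\langle u,Mw\rangle-g(w)\}$ is also self-concordant. At the respective optimal points $w$, the Hessians of $G$ and $G^*$ are $(Mg''(w)^{-1}M^T)^{-1}$ and $Mg''(w)^{-1}M^T$.

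**(S4)** If $g$ is a $\nu$-barrier for a bounded set, then $400(g(w/t)-2\nu\ln t)$ is a logarithmically homogeneous $800\nu$-barrier for its conic hull. The conjugate is an $800\nu$-barrier for the polar cone.

**(S5)** Let $0<\eta\le1/100$. From a point with objective gap $O(1)$, the damped Newton method comes within local distance $\eta$ of the minimizer in $O(\log\log(1/\eta))$ steps. Linear equality constraints are allowed.

### 2.2

A *$\vartheta$-gauge* for a norm $|\cdot|$, where $\vartheta\ge1$, is an even self-concordant function $F$ with positive definite Hessian such that

$$\operatorname{dom}F\subseteq\{y;\ |y|\le1\},\qquad F(0)=0,\qquad F(y)\le\vartheta\ \text{ if }|y|\le\tfrac12 .$$

A gauge is nonnegative. For all $y\in\operatorname{dom}F$ and all $v$,

$$|v|\le\|v\|_y,\qquad \|v\|_0\le O(\vartheta)|v|. \tag{3}$$

Indeed, if $\|v\|_y<1$, then $y+v$ and $-y+v$ lie in the domain, and hence so does their midpoint $v$. The second inequality follows from the lower bound in (S1), applied at $0$ to $v/(2|v|)$.

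**Lemma 2.1** *Let $B:=M(\mathcal D)\cap-M(\mathcal D)$ be as in §1.5, with $\nu$-barrier $g$ on $\mathcal D$. The norm $|\cdot|$ with unit ball $B$ has a $2\nu$-gauge $F$, and its dual has a $1600\nu$-gauge $\Psi^*$. Both $F$ and $\Psi$ are partial minima of self-concordant functions given explicitly in terms of $g$. A starting point yields points with objective gap $O(1)$ for evaluating $F,F^*,\Psi,\Psi^*$ at $0$.*

**Proof:** Let $w_0$ minimize $g$ subject to $Mw=0$. On the subspace of pairs $\omega=(w,w')$ with $Mw=-Mw'$, define

$$\tilde g(\omega):=g(w)+g(w')-2g(w_0),\qquad \tilde M\omega:=Mw .$$

The partial minimum $F$ is an even $2\nu$-barrier for $B$ with $F(0)=0$. By (S2), it is a $2\nu$-gauge. In particular $\tilde g\ge0$, with equality at $\omega_0:=(w_0,w_0)$.

Put $\kappa:=1600\nu$ and

$$\Psi(h):=\min\{400\,\tilde g(\omega/t)-\kappa\ln(t/\kappa)+t-\kappa;\ \tilde M\omega=h,\ t>0\}.$$

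The objective is self-concordant by (S4). Its unconstrained minimum is $0$, attained at $(\kappa\omega_0,\kappa)$. The function $\Psi$ is even, and

$$\tfrac12|h|-\kappa\le\Psi(h)\le|h|. \tag{4}$$

For the lower bound, use $\tilde g\ge0$, $t>|h|$ and $\kappa\ln(t/\kappa)\le t/2$. For the upper bound, take any $t>|h|$. There is a point $(\omega,t)$ of the conic hull with $\tilde M\omega=h$. By (S2), the objective at $(\kappa\omega_0+\omega,\kappa+t)$ is at most $t$.

Conjugating (4) shows that $\Psi^*$ is a $\kappa$-gauge for the dual norm. Finally, if $w$ is a starting point, then $(w,w)$ and $(\kappa(w,w),\kappa)$ have objective gap $O(1)$. □

### 2.3

To *evaluate $G$ at $y$ to accuracy $\eta$* is to find $G(y)$ within $\eta$, together with a matrix $H$ satisfying $H/2\preceq G''(y)\preceq H$.

**Lemma 2.2** *Let $G$ be one of $F,F^*,\Psi,\Psi^*$, and let $\eta\le1/100$. Then $G$ can be evaluated at $0$ to accuracy $\eta$ in $O(\log\log(1/\eta))$ Newton steps. After an evaluation at $y$, the same number of steps suffices at $y+v$ whenever $\|v\|_y\le1/4$.*

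**Proof:** Write $g$ and $M$ for the underlying function and map, and $w^*$ for the optimal point associated with $y$. We maintain a point $w$ within local distance $\eta$ of $w^*$, with $Mw=y$ in the case of a partial minimum.

By (S1), the objective at $w$ is correct within $\eta^2$. The additive normalizing constant is found to the same accuracy at $y=0$. By (S1) and (S3), the matrix $Mg''(w)^{-1}M^T$ or its inverse, slightly rescaled, serves as $H$.

By (S5), it remains to exhibit a point with gap $O(1)$ for $y+v$. For a partial minimum, take

$$w':=w+g''(w)^{-1}M^T(Mg''(w)^{-1}M^T)^{-1}v .$$

Then $Mw'=y+v$ and $\|w'-w^*\|_{w^*}\le1/3$. Since $g'(w^*)=M^TG'(y)$,

$$g(w')\le G(y)+\langle G'(y),v\rangle+\tfrac19\le G(y+v)+\tfrac19 .$$

For a conjugate, $w$ itself will do, because

$$G(y+v)\le G(y)+\langle v,Mw^*\rangle+\tfrac1{16},\qquad|\langle v,M(w-w^*)\rangle|\le\eta/4 .\qquad\square$$

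## 3 Proof of Theorem 1.1

### 3.1

For $T\subseteq Y$, let $\operatorname{inr}(T):=\inf\{\|y\|;\ y\notin T\}$. Renegar's characterization of the distance to infeasibility ([12, Theorem 3.5], restated as [13, Theorem 4.1]) holds for arbitrary norms. It says that

$$\rho(A,b)=\operatorname{inr}(T),\qquad T:=\{Ax-sb;\ x\in C^\circ,\ s>0,\ \|x\|+s<1\}. \tag{5}$$

Let $B:=\hat A(D)\cap-\hat A(D)$. Since $T\subseteq\hat A(D)\subseteq2T$,

$$\rho(A,b)\le\operatorname{inr}(B)\le2\rho(A,b). \tag{6}$$

As $\rho(A,b)>0$, the map $\hat A$ is surjective and $0\in\hat A(D)$. Lemma 2.1 therefore gives a $\vartheta$-gauge $F$ for the norm with unit ball $B$, where $\vartheta:=2\nu+6$.

### 3.2

All evaluations of $F$ have accuracy $1/1200$. Begin with $y:=0$ and $r:=0$, and repeat the following steps.

1. From the approximate Hessian and an eigenvalue estimate, obtain $\theta$ and a unit vector $u$ with $F''(y)\preceq\theta I$ and $\langle u,F''(y)u\rangle\ge\theta/4$.
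2. Set $r:=\max\{r,\theta^{-1/2}\}$ and $v:=u/(4\sqrt\theta)$.
3. Replace $y$ by whichever of $y\pm v$ has the larger computed value of
$$\Pi(y):=F(y)-\frac{\|y\|^2}{18r^2}.$$
4. If the computed value of $F(y)$ is at least $\vartheta+1$, return $\hat\rho:=r/2$.

### 3.3

By (3), $F''(y)\preceq\theta I$ implies that $B$ contains the open Euclidean ball of radius $\theta^{-1/2}$ about $0$. Hence $r\le\operatorname{inr}(B)$ throughout, and (6) gives $\hat\rho\le\rho(A,b)$.

In Step 3 we have $1/8\le\|v\|_y\le1/4$ and $\|v\|\le r/4$. Both trial points lie in the domain, and (S1) gives

$$\frac{\Pi(y+v)+\Pi(y-v)}2\ge\Pi(y)+\frac1{144}-\frac1{288}.$$

Inexact comparison loses at most $1/600$, so the step raises $\Pi$ by at least $1/600$. Increasing $r$ does not lower $\Pi$. Thus $\Pi\ge k/600$ after $k$ iterations.

Every iterate before the last has $\Pi\le F\le\vartheta+2$. There are consequently $O(\vartheta)$ iterations, each costing $O(1)$ Newton steps by Lemma 2.2.

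Since $\Pi\ge0$, the next-to-last iterate has norm at most $r\sqrt{18(\vartheta+2)}$. The last iterate $y$ has $F(y)>\vartheta$, so $2y\notin B$. Therefore

$$\rho(A,b)\le\operatorname{inr}(B)\le2\|y\|\le2r\sqrt{18(\vartheta+2)}+\frac r2\le9r\sqrt{\vartheta+2}\le26\sqrt{\nu+4}\;\hat\rho .\qquad\square$$

## 4 Proofs of Theorem 1.2 and Corollaries 1.3 and 1.4

### 4.1

**Proof of Theorem 1.2:** Write $|\cdot|_1$ and $|\cdot|_2$ for the norms on the domain and target of $U$. Lemma 2.1 supplies a $\vartheta_2$-gauge $F$ for $|\cdot|_2$ and a $\vartheta_1$-gauge $G$ for the dual of $|\cdot|_1$, with $\vartheta_i=O(\nu_i)$. Lemma 2.2 applies to both $F$ and $\Psi:=G^*$.

The function $\Psi$ is finite everywhere. The definition of a gauge, (3) and (S3) give

$$\Psi\ge0=\Psi(0),\qquad\Psi(h)\ge\tfrac12|h|_1-\vartheta_1,\qquad\langle v,\Psi''(h)v\rangle\le|v|_1^2 . \tag{7}$$

Put $\lambda:=\vartheta_2/\vartheta_1$ and $\mu:=\min\{1,\lambda\}$. For a given $s>0$, we describe a test that ends in one of two ways:

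$$\text{(i) it certifies }\|U\|\le12s\sqrt\lambda;\qquad\text{(ii) it finds }h\text{ with }\frac{|Uh|_2}{|h|_1}\ge\frac s{32\vartheta_1}.$$

The test starts at $h=0$ and increases

$$\Pi(h):=F(Uh/s)-\lambda\Psi(h).$$

At the current point, let $\alpha$ and $\beta$ be the Hessian quadratic forms of $h\mapsto F(Uh/s)$ and of $\Psi$. Evaluation provides forms with $\alpha\le\hat\alpha\le2\alpha$ and $\beta\le\hat\beta\le2\beta$. Compute an eigenvalue estimate $(\theta,v)$ for $\hat\alpha,\hat\beta$.

If $\theta\le64\lambda$, then (3) and (7) give, for every $u$,

$$|Uu/s|_2^2\le\alpha(u)\le128\lambda\beta(u)\le128\lambda|u|_1^2 .$$

We stop with outcome (i).

Otherwise $\hat\alpha(v)\ge32\lambda\hat\beta(v)$. Scale $v$ so that $\hat\alpha(v)=\mu/16$. Then

$$\frac\mu{32}\le\alpha(v)\le\frac1{16},\qquad\beta(v)\le\frac\mu{512\lambda}\le\frac1{512}.$$

By (S1), the average of $\Pi(h\pm v)$ exceeds $\Pi(h)$ by at least $\mu/80-\mu/512>\mu/100$. Compute both values within $\mu/400$ and move to the better point. This gains at least $\mu/200$. Stop when $F(Uh/s)$, computed within $1/100$, is at least $\vartheta_2+1$.

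Before stopping we have $0\le\Pi\le F(Uh/s)\le3\vartheta_2$. Hence there are $O(\vartheta_2/\mu)=O(\bar\nu)$ moves, and the next-to-last point $h'$ has $\Psi(h')\le3\vartheta_1$. For the last point $h=h'\pm v$,

$$\Psi(h)\le\Psi(h'+v)+\Psi(h'-v)\le2\Psi(h')+2\beta(v)\le7\vartheta_1 .$$

So $|h|_1\le16\vartheta_1$ by (7). Also $F(Uh/s)>\vartheta_2$, so $|Uh|_2>s/2$. This is outcome (ii).

It remains to choose $s$. The eigenvalue estimate at $h=0$, $s=1$ gives $t_0:=\sqrt{2\theta}$. Both parts of (3), applied to $F$ and $G$, show that

$$\|U\|\le t_0\le O(\vartheta_1\vartheta_2)\|U\| .$$

For $s=64\vartheta_1t_0$, outcome (ii) is impossible. Halve $s$ until (ii) occurs. This takes $O(\log\bar\nu)$ tests, since (i) is impossible once $12s\sqrt\lambda<\|U\|$. Return $h$ and $t:=s/(32\vartheta_1)$. The preceding test certified

$$\|U\|\le24s\sqrt\lambda=768\sqrt{\vartheta_1\vartheta_2}\;t .$$

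The accuracy required is $\bar\nu^{-O(1)}$, so Lemma 2.2 gives the stated operation count. □

### 4.2

**Proof of Corollary 1.3:** The relation (6) remains valid. The norm with unit ball $B$ is presented with parameter $\nu+\nu_X+2$. The identity map from $Y$ with its given norm to $Y$ with this norm has operator norm $1/\operatorname{inr}(B)$. Apply Theorem 1.2. □

**Proof of Corollary 1.4:** Let $\langle x,Qx\rangle$ be the quadratic part of $q$, with $Q$ symmetric. Let $|\cdot|$ have unit ball $B:=(P-P)/2$. This norm and its dual $|\cdot|_*$ are presented with parameter $2\nu$ by $P\times P$. Let $\|Q\|$ be the operator norm from $|\cdot|$ to $|\cdot|_*$.

For any linear functional $\ell$, the barrier method finds, in $O(\sqrt\nu\log(\nu+1))$ steps, two points of $P$ whose $\ell$-values differ by at least half the range of $\ell$. Equivalently, it finds $u=(p-p')/2\in B$ with $\ell(u)\ge|\ell|_*/2$.

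If $Q\neq0$, take $h$ from Theorem 1.2 with $U=Q$. Apply the preceding procedure to $Qh$, obtaining $u_1$, and then to $Qu_1$, obtaining $u_2$. Then $\langle u_1,Qu_2\rangle\ge\|Q\|/O(\nu)$. By polarization, one of the vectors $u=(u_1\pm u_2)/2$ has $|\langle u,Qu\rangle|\ge\|Q\|/O(\nu)$. We know $p,p'\in P$ with $u=(p-p')/2$, and

$$q(p)+q(p')-2q\big(\tfrac12(p+p')\big)=2\langle u,Qu\rangle .$$

Thus two of these three points have $q$-values differing by at least $\|Q\|/O(\nu)$.

Now let $\ell$ be the derivative of $q$ at a point of $P$, and let $R$ be the range of $\ell$ on $P$. The function $q$ differs from its linearization by at most $4\|Q\|$ on $P$, so its range is at most $R+8\|Q\|$. If $R\le32\|Q\|$, the pair already found suffices. Otherwise, the procedure applied to $\ell$ gives points whose $q$-values differ by at least $R/2-8\|Q\|$, which is at least a fifth of the range of $q$. Return the better pair. □

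## 5 Proof of Theorem 1.5

### 5.1

Fix a smooth, even, convex function $\chi$ on $(-2,2)$ that vanishes on $[-1,1]$ and has $\chi''(t)=(2-|t|)^{-2}$ for $|t|\ge3/2$. For some constant $c_1$,

$$|\chi'''|\le c_1(2+\chi'')^{3/2},\qquad|\chi'|\le c_1(2+\chi'')^{1/2}.$$

For $\theta\ge1$, and for $v\in\mathbb R^m$ either zero or a unit vector, define

$$g_v(y):=-\theta\ln(1-\|y\|^2)+\chi(\sqrt\theta\langle v,y\rangle)$$

on $B_v:=\{y;\ \|y\|<1,\ |\langle v,y\rangle|<2/\sqrt\theta\}$.

The first summand has Hessian at least $2\theta I$. Hence $g_v''[h,h]\ge(2+\chi'')\theta\langle v,h\rangle^2$, and

$$|g_v'''[h,h,h]|\le(2+c_1)\,g_v''[h,h]^{3/2},\qquad|g_v'[h]|\le(\sqrt\theta+c_1)\,g_v''[h,h]^{1/2}.$$

So a fixed multiple of $g_v$ is an $O(\theta)$-barrier for $B_v$. By (S4), we obtain $O(\theta)$-barriers $\Phi_v$ for the conic hull $C_v$ and $\Phi_v^*(\cdot,-1)$ for the polar body of $B_v$. Take $\theta=c_2\nu$, with $c_2\le1/2$ so small that all these parameters are at most $\nu$.

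### 5.2

Call $y\ne0$ *revealing* if $|\langle v,y\rangle|\ge\|y\|/\sqrt\theta$. If $y$ is not revealing, the oracles for $g_v$ and $g_0$ agree at every multiple of $y$. Hence the oracles for $\Phi_v$ and $\Phi_0$ agree at every $(y,t)$.

The polar oracles also agree at such $y$. If $\|y\|\ge1$, then $y$ is outside both domains, because $y/\|y\|$ is in the closure of $B_v$. If $\|y\|<1$, symmetry shows that the maximizer defining $\Phi_0^*(y,-1)$ has first component parallel to $y$. The functions $\Phi_v$ and $\Phi_0$ coincide near that maximizer, so their conjugates coincide near $(y,-1)$.

For a uniformly random unit vector $v$, a fixed $y$ is revealing with probability at most $2e^{-m/(2\theta)}\le2e^{-m/\nu}$. Consider the queries made on the instance $v=0$. An algorithm making $N$ calls behaves differently on the random instance with probability at most $2Ne^{-m/\nu}$. Distinguishing the two with success probability $2/3$ therefore requires $N\ge e^{m/\nu}/6$.

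For small $c$, each task distinguishes them.

(a) Take $C=C_v$, $A(y,t):=y$ and $b:=0$. By (5), $\rho=1/\sqrt2$ when $v=0$, and $0<\rho\le2/\sqrt\theta$ otherwise.

(b) The closed polar body contains $\frac12\sqrt\theta\,v$. The range of $\|y\|^2$ on it is $1$ when $v=0$, and at least $\theta/4$ otherwise.

(c) Use the same $v$ with $\theta_i:=c_2\nu_i$. Let the domain have as unit ball the polar body for $\theta_1$, and let the target have unit ball $B_v$ for $\theta_2$. The identity has norm $1$ when $v=0$, and at least $\sqrt{\theta_1\theta_2}/4$ otherwise.

In each case the analytic centers have $y=0$ and do not depend on $v$. □

## 6 Proof of Theorem 1.6

### 6.1

We reduce from 3-SAT with $p=2^J\ge4$ variables and three distinct variables per clause. There are at most $2p^3$ distinct clauses.

Fix an even integer $h\ge12$; constants in this section may depend on $h$. Put $d:=4h$, and let $\mathbb F$ be a fixed field of characteristic two with $q\ge(2d)^h$ elements. Define

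$$L:=hJ,\qquad k:=q^L,\qquad\lambda:=dq^{1/h},\qquad\Lambda:=k^{3/h}.$$

Then $k$ is polynomial in $p$, and

$$p\le q^J=k^{1/h},\qquad(2\lambda)^Lq^J\le\Lambda . \tag{8}$$

We first construct a code of length $k$ in which distinct assignments agree in at most $\Lambda$ places. This bound will have a proof by local inequalities, so that it extends to a semidefinite relaxation.

### 6.2

Given matrices $G_0,\dots,G_{L-1}\in\mathbb F^{d\times2}$ and a word $a\in(\mathbb F^2)^t$, $t\le L$, put

$$c_\tau(a):=\sum_{i=1}^\tau G_{\tau-i}a_i\qquad(0\le\tau\le t).$$

We require that, whenever $a_1\ne0$, at most $t/h$ of $c_1(a),\dots,c_t(a)$ vanish. For random matrices these $t$ vectors are independent and uniform. The requirement therefore fails with probability at most $\sum_{t\ge1}q^{2t}2^tq^{-dt/h}<1$. Exhaustive search through the $k^{2d}$ choices finds suitable matrices in polynomial time. Linearity gives the following property.

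**(T)** If $a$ and $a'$ first differ in position $i$, then for each $t\ge i$, at most $(t-i+1)/h$ indices $\tau\in[i,t]$ have $c_\tau(a)=c_\tau(a')$.

Place the variables at the leaves of a complete binary tree. For an assignment $x\in\{0,1\}^p$, a vertex $\beta$ and a word $w\in\mathbb F^t$ with $0\le t\le L$, define a fingerprint $g_\beta(w)\in\mathbb F^t$ as follows.

At leaf $i$, it is $(x_i,\dots,x_i)$. At an internal vertex, let $a_\beta(w)\in(\mathbb F^2)^t$ be the pair of fingerprints of the two children, and set

$$g_\beta(w)_\tau:=\big\langle c_{\tau-1}(a_\beta(w)),\,(1,w_\tau,\dots,w_\tau^{d-1})\big\rangle .$$

Extending $w$ extends the fingerprint. All fingerprints are $\mathbb F_2$-linear in $x$.

For two assignments, let $e_{\beta,w}(x,x')$ be $1$ if their fingerprints $g_\beta(w)$ coincide, and $0$ otherwise. Put

$$E(x,x'):=\sum_{w\in\mathbb F^L}e_{\mathrm{root},w}(x,x').$$

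The *basic sets* are the sets $\{x;\ a_\beta(w)=a\}$, indexed by triples $(\beta,w,a)$ with $\beta$ internal. There are at most $2pk^3$ of them. The whole cube is basic, by taking $w$ empty.

**Lemma 6.1** *Fix $i$. On the pairs $(x,x')$ with $x_i=0$ and $x'_i=1$, the function $\Lambda-E$ is a nonnegative combination of products $1_S(x)1_{S'}(x')$ with $S,S'$ basic.*

**Proof:** For functions on these pairs, write $f_1\sqsubseteq f_2$ if $f_2-f_1$ is such a combination. Fix an internal vertex $\beta$, a child $\gamma$ of $\beta$, and $w\in\mathbb F^t$. Let $a,a'$ be the values of $a_\beta(w)$ at $x,x'$. Any pointwise inequality between functions of $(a,a')$ is then a relation $\sqsubseteq$.

For $0\le\tau\le t$, define

$$\kappa_\tau:=\begin{cases}\lambda&\text{if }a,a'\text{ agree in their first }\tau\text{ positions},\\ d&\text{if }c_\tau(a)\ne c_\tau(a'),\\ q&\text{otherwise,}\end{cases}$$

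and put $\psi_w:=e_{\beta,w}\prod_{\tau<t}\kappa_\tau^{-1}$. By (T), $\prod_{\tau<t}\kappa_\tau\le\lambda^t$. Hence

$$\lambda^{-t}e_{\beta,w}\sqsubseteq\psi_w . \tag{9}$$

For $t<L$, we claim that

$$\sum_{\zeta\in\mathbb F}\psi_{w\zeta}\sqsubseteq\psi_w+q\lambda^{-t}e_{\gamma,w}. \tag{10}$$

The left side equals $\psi_w/\kappa_t$ times the number of roots in $\mathbb F$ of the polynomial with coefficient vector $c_t(a)-c_t(a')$. Both sides are thus functions of $(a,a')$. If $a\ne a'$, there are at most $\kappa_t$ roots. If $a=a'$, the left side is $q\lambda^{-t-1}$ and $e_{\gamma,w}=1$. This proves (10).

Let $V_\beta(t):=\lambda^{-t}\sum_{w\in\mathbb F^t}e_{\beta,w}$. Summing (9) and (10) gives

$$V_\beta(t)\sqsubseteq1+q\sum_{\tau<t}V_\gamma(\tau).$$

At leaf $i$ we have $V_i(0)=1$ and $V_i(t)=0$ for $t\ge1$. By induction, its ancestor $\beta$ at height $j$ satisfies $V_\beta(t)\sqsubseteq\sum_{l\le j}\binom tlq^l$. At the root this gives $E\sqsubseteq\lambda^L2^Lq^J$, and (8) completes the proof. □

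### 6.3

From now on, matrices carry the Frobenius norm and inner product. Let $u(x)\in\{0,1\}^{k^2}$ be the indicator vector of the graph of $g_{\mathrm{root}}:\mathbb F^L\to\mathbb F^L$. For $0\le j\le h$, put

$$U_j(x):=(u(x)u(x)^T)^{\otimes\lfloor j/2\rfloor}\otimes\operatorname{Diag}(u(x))^{\otimes(j\bmod2)}.$$

These matrices are positive semidefinite and have order at most $k^h$. They satisfy $\langle U_j(x),U_j(x')\rangle=E(x,x')^j$.

Let $\xi(x)$ be block diagonal, with the following blocks:

- $1[x_i=b]\,1_S(x)\,U_j(x)$, for every $i$, bit $b$, basic set $S$ and $j<h$;
- $1[x\text{ extends }\alpha]\,U_h(x)$, for every assignment $\alpha$ to at most four variables.

Its order is $n=O(k^{h+4})$. Its trace is a number $c_0$ independent of $x$.

Let $\mathcal L$ be the real span of the matrices $\xi(x)$. For $\xi\in\mathcal L$, write $Z^\alpha$ for the blocks of the second kind, and put $Z:=Z^\emptyset$. Let $\alpha_c$ be the assignment to the three variables of clause $c$ that violates it. Define a linear functional and a Euclidean norm on $\mathcal L$ by

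$$\sigma(\xi):=\frac{\operatorname{tr}\xi}{c_0}+\sum_c\operatorname{tr}Z^{\alpha_c},\qquad|\xi|^2:=\|Z\|^2+\frac{\|\xi\|^2}{c_0^2}.$$

A satisfying assignment $x$ has

$$\xi(x)\succeq0,\qquad\sigma(\xi(x))=1,\qquad|\xi(x)|\ge k^{h/2}. \tag{11}$$

**Proposition 6.2** *If the formula is unsatisfiable, then every $\xi\in\mathcal L$ with $\xi\succeq0$ and $\sigma(\xi)\le1$ has $|\xi|=O(k^2)$.*

**Proof:** Write $\xi=\sum_x\pi(x)\xi(x)$ with real coefficients. The numbers $\mu_{i,b}:=\sum_{x_i=b}\pi(x)$ are diagonal entries of $\xi$, so they are nonnegative. Also $\mu_{i,0}+\mu_{i,1}=\operatorname{tr}\xi/c_0\le1$.

Apply Lemma 6.1 to the first factor in

$$\Lambda^h-E^h=(\Lambda-E)\sum_{j<h}\Lambda^{h-1-j}E^j,$$

and sum against $\pi(x)\pi(x')$ over $x_i=0$, $x'_i=1$. The right side becomes a nonnegative combination of inner products of blocks of $\xi$, and so is nonnegative. Writing $Z^{i,b}$ for the block that sets only $x_i=b$, we obtain

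$$\langle Z^{i,0},Z^{i,1}\rangle\le\Lambda^h=\delta^2,\qquad\delta:=k^{3/2}. \tag{12}$$

Let $R:=\|Z\|$. Since $|\xi|\le R+1$, we may assume $R\ge\delta$. Put $\eta:=\sqrt{\delta R}\ge1$.

*Projections.* Split $Z^{i,1}-Z^{i,0}=\Delta_+-\Delta_-$ into positive and negative parts. Let $P_i^1$ project onto the range of $\Delta_+$, and let $P_i^0:=I-P_i^1$. The matrix $W:=Z^{i,1}-\Delta_+=Z^{i,0}-\Delta_-$ satisfies

$$\|W\|^2=\langle Z^{i,1}-\Delta_+,\,Z^{i,0}-\Delta_-\rangle\le\delta^2$$

by (12). Hence $\|P_i^{1-b}Z^{i,b}\|=\|P_i^{1-b}W\|\le\delta$.

If $\alpha$ sets $x_i=b$, then $0\preceq Z^\alpha\preceq Z^{i,b}\preceq Z$, because the differences are sums of blocks. With $P:=P_i^{1-b}$,

$$\|PZ^\alpha\|^2=\big\langle(Z^\alpha)^{1/2}P(Z^\alpha)^{1/2},\,Z^\alpha\big\rangle\le\|PZ^\alpha P\|\,\|Z^\alpha\|\le\eta^2 . \tag{13}$$

Suppose $\alpha$ involves at most three variables. For any $j$, the matrix $Z^\alpha$ is a sum of at most two blocks that set $x_j$. So (13) gives, for both bits $b$,

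$$\|P_j^bZ^\alpha-Z^\alpha P_j^b\|\le4\eta . \tag{14}$$

*Rounding.* Put $Q_x:=P_p^{x_p}\cdots P_1^{x_1}$. Measure a family of matrices by the square root of the sum of their squared norms. Replacing a matrix by its two products with $P_j^0$ and $P_j^1$, on either side, preserves this measure. In particular, $\sum_x\|Q_xZ\|^2=R^2$.

Let $\alpha$ involve three variables and set $x_i=b$. We claim that

$$\Big(\sum_{x:\,x_i\ne b}\|Q_xZ^\alpha\|^2\Big)^{1/2}\le6p\eta . \tag{15}$$

Summing over $x_{i+1},\dots,x_p$ removes those projections. Next move $P_1^{x_1},\dots,P_{i-1}^{x_{i-1}}$, in that order, to the right of $Z^\alpha$. By (14), each move changes the family by at most $4\sqrt2\,\eta<6\eta$. The resulting family has measure $\|P_i^{1-b}Z^\alpha\|\le\eta$. This proves (15).

For a clause $c$, the matrix $Z$ is the sum of the eight blocks $Z^\alpha$ on its variables. One of them has $\|Z^{\alpha_c}\|\le\operatorname{tr}Z^{\alpha_c}\le1\le\eta$. Each of the other seven assignments differs from $\alpha_c$ in some variable, so (15) applies to it. Hence

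$$\sum_{x\text{ violating }c}\|Q_xZ\|^2\le(43p\eta)^2 .$$

Every $x$ violates some clause, so $R^2\le2p^3(43p)^2\delta R$. By (8), $R=O(p^5k^{3/2})=O(k^2)$. □

### 6.4

**Proof of Theorem 1.6:** Each entry of $\xi(x)$ is the indicator of an explicit system of linear equations in $x$ over $\mathbb F_2$. The same is true of each product of two entries. By counting solutions, we compute in polynomial time

$$\xi^\circ:=\sum_x\xi(x)\qquad\text{and}\qquad\sum_x\operatorname{vec}\xi(x)\,(\operatorname{vec}\xi(x))^T .$$

The range of the second matrix is $\mathcal L$. Orthogonalization and rational scaling give a basis $\xi_1,\dots,\xi_m$ of $\mathcal L$, orthogonal for $|\cdot|$, with $1\le|\xi_j|\le2$. Write $\Xi(y):=\sum_jy_j\xi_j$, so that

$$\|y\|\le|\Xi(y)|\le2\|y\|.$$

Every element of $\mathcal L$ vanishes on the kernel of $\xi^\circ$. Also, for any formula, $|\xi|\le(c_0+1)\sigma(\xi)$ whenever $\xi\in\mathcal L$ and $\xi\succeq0$. Thus

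$$\{y;\ \Xi(y)\succeq0,\ \sigma(\Xi(y))\le1\}$$

is compact and contains $0$. A small positive multiple of $\xi^\circ$ gives an interior point. The set is defined by a matrix inequality of order $n+1$. By (11) and Proposition 6.2, the range of $\|y\|^2$ on it is at least $k^h/4$ if the formula is satisfiable, and $O(k^4)$ otherwise. Since $n=O(k^{h+4})$, taking $h$ large proves (b).

For (a), the least positive eigenvalue of $\xi^\circ$ is at least $\gamma:=(\operatorname{tr}\xi^\circ)^{-n}$, because the product of its positive eigenvalues is a positive integer. Choose an integer $N$ of polynomial bit length with $N\gamma\ge\max\{|\xi^\circ|,\sigma(\xi^\circ)\}$. Define $A$ and $b$ by

$$A^Ty:=-N\,\Xi(y),\qquad\langle b,y\rangle:=-\sigma(\Xi(y)).$$

The support function of the convex set $T$ in (5) is $\max\{\|(A^Ty)_+\|,-\langle b,y\rangle\}$. By separation, $\operatorname{inr}(T)$ is its minimum on the unit sphere. Therefore

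$$\frac1{\rho(A,b)}=\sup\big\{\|y\|;\ \|\Xi(y)_-\|\le1/N,\ \sigma(\Xi(y))\le1\big\}. \tag{16}$$

For $y$ feasible in (16), the matrix $\xi':=\Xi(y)+\xi^\circ/(N\gamma)$ lies in $\mathcal L$ and is positive semidefinite. It satisfies $\sigma(\xi')\le2$ and $\|y\|\le|\xi'|+1$. In particular, (16) is always finite.

By (11), its value is at least $k^{h/2}/2$ if the formula is satisfiable. By Proposition 6.2, it is $O(k^2)$ otherwise. The ratio is

$$\Omega\big(n^{(h/2-2)/(h+4)}\big),$$

and the exponent tends to $1/2$ as $h$ grows. Since $\|(A,b)\|$ can be computed within a factor 2 in polynomial time, (a) follows. □
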